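# Reducing the Support of a Discrete Measure in Input Plus Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Recombination replaces a probability measure on $N$ atoms by one on at most $n+1$ of these atoms without changing the means of $n$ given functions. The standard bound for this task is $O(Nn+n^3\log(N/n))$ arithmetic operations. We give a randomized algorithm in exact real arithmetic that is always correct and needs $O(s+n^\omega)$ operations in expectation, for every input. Here $s\le N(n+1)$ is the size of the input and $\omega>2$ is any fixed admissible exponent of matrix multiplication. The first term is unavoidable, and any improvement of the second would give a faster solver for dense linear systems. For $N=O(n)$ we also go below $n^\omega$ when the functions are sparse, or are the polynomials of bounded degree in a fixed number of variables.

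## 1 Introduction

Positive cubature, exact coresets and the recovery of basic solutions in linear programming all rest on the following consequence of Carathéodory's theorem.

**Theorem 1** (Tchakaloff [1]). *Let $\mu=\sum_{i=1}^N w_i\delta_{x_i}$ be a probability measure and $f_1,\dots,f_n$ real functions. Some probability measure $\hat\mu$, carried by at most $n+1$ of the $x_i$, satisfies $\int f_j\,d\hat\mu=\int f_j\,d\mu$ for all $j$.*

We ask how many operations it takes to compute $\hat\mu$. We assume $N>n+1$ and $w_i>0$.

Arithmetic operations, square roots and comparisons of real numbers have unit cost, as do uniform draws from $[0,1]$. The input lists the weights and the nonzero values $f_j(x_i)$, and $s$ denotes their total number. We fix $\omega\in(2,3]$ such that two $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Both $\omega=3$ and $\omega=2.372$ are admissible [2]. Constants may depend on $\omega$, and $\tilde O$ hides powers of $\log n$. A *Las Vegas* algorithm never returns a wrong answer.

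**Related work.** Davis [3] removes one atom at a time. Grouping the atoms and halving their number repeatedly gives $O(Nn+n^4\log(N/n))$ operations [4, 5]. Tchernychova [6] improved this to $O(Nn+n^3\log(N/n))$, which is the bound quoted in current applications [7]. Cosentino, Oberhauser and Abate [8] proposed to use randomness instead, by searching for $n$ atoms whose negative cone contains a further atom. Their method is fast in experiments, but no polynomial bound is given for its number of iterations.

In linear programming the same task is that of turning a feasible solution into a basic one. Beling and Megiddo [9] solve it in $O(Nn^{1.594})$ operations, and van den Brand [10] lowers the exponent to about $1.53$. Combined with grouping, this gives about $Nn+n^{2.53}\log(N/n)$, the best earlier bound that we know.

For problems without sign constraints, such as regression, bounds of the form "input size plus $n^\omega$" were obtained in [11, 12]. We use the subspace embedding of [12]. Random sampling followed by a least squares repair of the weights appears in [13, 14].

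**Contribution.** Our main result makes no assumption on the atoms, the weights or the functions.

**Theorem 2.** *A reduced measure $\hat\mu$ as in Theorem 1 can be computed*

1. *deterministically in $O(s+n^\omega\log(2N/n))$ operations;*
2. *by a Las Vegas algorithm in $O(s+n^\omega)$ expected operations.*

Up to a constant factor, recombination therefore costs no more than computing the $n$ means and multiplying two matrices. With classical multiplication the bound is $O(Nn+n^3)$. Conversely, recombination of $n+2$ atoms already solves an arbitrary invertible $n\times n$ linear system (Proposition 4).

Structure in the functions allows a smaller exponent.

**Theorem 3.** *Las Vegas algorithms compute $\hat\mu$ with the following expected costs.*

1. *If the atoms are distinct points of $\mathbb R^p$, with $p$ fixed, and the $f_j$ are all monomials of degree $1,\dots,m$, the cost is $O\big(\frac Nn\, n^{\omega-(\omega-2)/p}\big)$.*
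2. *If at each atom only $\tilde O(1)$ of the $f_j$ are nonzero, the cost is $\tilde O\big(\frac Nn\, n^{3-1/(\omega-1)}\big)$.*

For $N=O(n)$ both bounds are polynomially smaller than $n^\omega$. The second is then $O(n^{2.272})$ with fast multiplication.

All results count arithmetic operations. We make no claim about bit complexity or numerical stability, and the constants in Theorem 2(2) are too large for practical use.

**Outline.** Section 2 gives the deterministic algorithm. Section 3 uses randomness to remove the logarithm. Section 4 contains lower bounds and applications. The longer proofs are in the Appendix.

## 2 Ratio tests and a deterministic algorithm

**Background.** Put $d=n+1$. Let $A\in\mathbb R^{d\times N}$ have columns $w_i(1,f_1(x_i),\dots,f_n(x_i))^\top$, so that $A$ has $s$ nonzero entries.

**Definition 1.** A *reduction* of a matrix $A$ is a vector $u\ge0$ with $Au=A\mathbf 1$. It is *basic* if the columns with $u_i>0$ are linearly independent.

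A basic reduction gives $\hat\mu=\sum_i u_iw_i\delta_{x_i}$. We prove Theorem 2 by computing basic reductions of arbitrary real matrices.

We use the following standard facts [15, 16]. For a matrix of size $O(d)\times O(d)$, one can compute a kernel basis, a maximal independent set of columns, and an inverse or Cholesky factor when it exists, in $O(d^\omega)$ operations. A rank factorization of an $O(k)\times M$ matrix with $k\le M$ costs $O(Mk^{\omega-1})$.

**Eliminating many atoms at once.** The classical step moves the weights along a kernel vector until one weight vanishes. The other kernel vectors must then be made to vanish at that index. Only the next kernel vector is needed for the next step, so the remaining updates can be delayed and performed in blocks. The result is the recursive triangular factorization of [15], with the ratio test as its pivot rule. Here $V_P$ denotes the rows of $V$ indexed by $P$.

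> **Algorithm 1.** Eliminate$(u,V)$, for $u\in\mathbb R^M_{\ge0}$ and $V\in\mathbb R^{M\times k}$ of rank $k$.
>
> 1. If $k=1$, choose $v=\pm V$ with a positive entry. Let $p$ minimize $u_i/v_i$ among the indices with $v_i>0$. Return $(u-(u_p/v_p)v,\ \{p\},\ v/v_p)$.
> 2. Split $V=[V',V'']$ into halves. Let $(u',P',W')=$ Eliminate$(u,V')$.
> 3. Let $(u'',P'',W'')=$ Eliminate$(u',\,V''-W'V''_{P'})$.
> 4. Return $(u'',\ P'\cup P'',\ [\,W'-W''W'_{P''},\ W''\,])$.

**Proposition 1.** *In $O(Mk^{\omega-1})$ operations, Algorithm 1 returns $(\hat u,P,W)$ such that*

- *$\hat u\ge0$ and $\hat u-u\in\operatorname{span}V$;*
- *$|P|=k$ and $\hat u_P=0$;*
- *the columns of $W$ are a basis of $\operatorname{span}V$, and $W_P=I$.*

*In particular, a basic reduction of a $d\times O(d)$ matrix costs $O(d^\omega)$.*

*Proof.* The case $k=1$ is immediate. The matrix passed in step 3 has independent columns and vanishes on $P'$. Together with $W'$ it spans $\operatorname{span}V$. Hence $W''$ and $u''$ vanish on $P'$, and $P''$ is disjoint from $P'$. The three properties follow by induction.

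The cost satisfies $T(k)\le T(\lfloor k/2\rfloor)+T(\lceil k/2\rceil)+O(Mk^{\omega-1})$. Since $\omega>2$, this gives $T(k)=O(Mk^{\omega-1})$.

For the last claim take $u=\mathbf 1$, and let $V$ be a basis of $\ker A$. If the kernel is trivial there is nothing to do. Otherwise $W_P=I$ shows that no nonzero kernel vector vanishes on $P$. The columns outside $P$ are therefore independent. ∎

**Divide and conquer.** We use the grouping of [4, 5, 6] with a free number of groups.

**Proposition 2.** *Let $\rho\ge12$ be an integer, and suppose that basic reductions of $d\times\rho d$ matrices can be computed at expected cost at most $c$. Let $A\in\mathbb R^{d\times N}$, with $N\ge d$, have $s$ nonzero entries and no zero column. Then a basic reduction of $A$ can be computed at expected cost*
$$O\Big(s+(c+\rho d^2)\Big(1+\frac{\log(N/d)}{\log\rho}\Big)\Big).$$

*Proof.* If $N\le\rho d$, pad with zero columns and call the given routine.

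Otherwise put $g=\rho d/3$. Scan the columns, and close a group as soon as it has at least $N/g$ columns or at least $s/g$ nonzero entries. This creates at most $2g+1\le\rho d$ groups. Compute a basic reduction of the matrix of group sums. Multiply each column by the coefficient of its group, and discard the groups with coefficient zero. The sum of the columns is unchanged.

At most $d$ groups survive, so the new parameters satisfy
$$N'\le \frac{3N}\rho+d\le\frac{4N}{\rho},\qquad s'\le\frac{3s}\rho+d^2 .$$
A round costs $O(s+\rho d^2)+c$. Iterating and summing gives the bound. ∎

Propositions 1 and 2 with $\rho=12$ prove Theorem 2(1).

## 3 A randomized algorithm without the logarithm

**Motivation.** By Proposition 2, it suffices to reduce $\rho d$ columns in $O(d^\omega)$ operations, with $\rho$ a small power of $d$. This budget allows only a constant number of matrix factorizations. It does allow $d^{\omega-2}/\rho$ matrix–vector products. We use these to preserve the sum of the columns approximately, and we restore exactness once, at the end.

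For this purpose we first set aside a *reserve* of $O(d)$ columns that spans the column space robustly. We then thin out the other columns so that the error is small in each fixed direction with high probability. The reserve can absorb such an error without any of its weights becoming negative.

In this section $d$ is at least a sufficiently large constant $d_0(\omega)$, and
$$\rho=\lceil d^{(\omega-2)/21}\rceil,\qquad M=\rho d,\qquad 0\ne A\in\mathbb R^{d\times M}.$$

**The three steps.** The first step is a change of coordinates.

**Lemma 1** (Preconditioning). *There is an absolute constant $\kappa$ with the following property. In $O(d^\omega)$ operations, and with probability at least $9/10$, one obtains a representation of a matrix $B\in\mathbb R^{r\times M}$, with $r\le d$, such that*
$$\ker B=\ker A,\qquad \kappa^{-1}I\preceq BB^\top\preceq I. \tag{1}$$
*A product of $B$ or $B^\top$ with a vector costs $O(Md)$. Any $O(d)$ columns of $B$ can be formed in $O(d^\omega)$ operations.*

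Write $b_i$ for the columns of $B$, and $B_K$ for the submatrix with columns in $K$.

**Lemma 2** (Reserve). *Assume (1). In $O(d^\omega)$ operations, and with probability $1-o(1)$ as $d\to\infty$, one finds a set $K$ with*
$$|K|\le27d,\qquad B_KB_K^\top\succeq\rho^{-4}I .$$

**Lemma 3** (Thinning). *Assume (1), and let $J\subseteq\{1,\dots,M\}$. In $O(d^\omega)$ operations one can draw a vector $u\in\mathbb R^J_{\ge0}$ with two properties. First, with probability at least $4/5$ it has at most $22d$ nonzero entries. Second, for each fixed $y$ with $\|y\|\le\rho^2$,*
$$\mathbb P\big(|\langle y,B_J(u-\mathbf 1)\rangle|>1\big)\le2e^{-\rho^2/42}.$$

The lemmas are proved in Appendix A.

> **Algorithm 2.** Reduce$(A)$, for $A\in\mathbb R^{d\times\rho d}$.
>
> 1. Compute $B$ by Lemma 1 and $K$ by Lemma 2.
> 2. Draw $u_J$ by Lemma 3, where $J$ is the complement of $K$. Put $e=B_J(u_J-\mathbf 1)$.
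> 3. Put $G=B_KB_K^\top$ and $u_K=\mathbf 1-B_K^\top G^{-1}e$.
> 4. Check that $u\ge0$, that $Au=A\mathbf 1$, and that $u$ has at most $49d$ nonzero entries. If a check or an earlier step fails, restart.
> 5. Apply Proposition 1 to the columns $u_iA_i$ with $u_i>0$. Multiply $u$ entrywise by the resulting coefficients and return it.

**Complexity.** An attempt is stopped as failed if it exceeds its $O(d^\omega)$ budget or has to invert a singular matrix.

**Proposition 3.** *Algorithm 2 returns a basic reduction in $O(d^\omega)$ expected operations.*

*Proof.* Steps 4 and 5 guarantee correctness. It remains to show that an attempt succeeds with probability at least $1/2$.

Condition on the success of Lemmas 1 and 2. Then $B(u-\mathbf 1)=e-GG^{-1}e=0$, so $Au=A\mathbf 1$. For $j\in K$ we have $u_j=1-\langle y_j,e\rangle$ with $y_j=G^{-1}b_j$, and
$$\|y_j\|^2\le\rho^4\,b_j^\top G^{-1}b_j\le\rho^4 .$$
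The vectors $y_j$ are fixed before $u_J$ is drawn. By Lemma 3, all $u_j$ are nonnegative except with probability at most $54d\,e^{-\rho^2/42}=o(1)$. The support has size at most $27d+22d$ with probability at least $4/5$. Overall an attempt succeeds with probability at least $7/10-o(1)$. ∎

*Proof of Theorem 2(2).* If $d<d_0$, the deterministic bound is already $O(s)$. Otherwise Propositions 2 and 3 give the expected cost
$$O\big(s+d^\omega(1+\log N/\log d)\big).$$
If $N\le d^4$, this is $O(s+d^\omega)$. If $N>d^4$, then $d^\omega\log N\le N^{3/4}\log N=O(s)$. ∎

## 4 Lower bounds and applications

**Optimality.** Both terms of Theorem 2(2) meet a simple obstruction.

**Proposition 4.**

1. *If the values $f_j(x_i)$ are given as a full table, every run of a Las Vegas recombination algorithm reads at least $n(N-n-1)$ of them.*
2. *An invertible system $Cx=y$ of size $n$ can be solved by one recombination of $n+2$ atoms and $O(n^2)$ further operations.*

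*Proof.* For item 1, suppose that some value at a discarded atom was not read. Changing that value alters a mean of $\mu$. It alters neither the output nor the means of the output, which is a contradiction.

For item 2, take $n+2$ equally weighted atoms whose vectors of function values are the columns of $C$, then $y$, then $0$. Let $v$ be the new weights minus the old ones. Then $v\ne0$, $\sum_iv_i=0$, and $C(v_1,\dots,v_n)^\top+v_{n+1}y=0$. If $v_{n+1}$ vanished, these equations would force $v=0$. Hence $x=-(v_1,\dots,v_n)^\top/v_{n+1}$. ∎

Item 2 is a conditional lower bound. We know no algorithm that solves general dense systems with a smaller exponent than matrix multiplication, and we do not prove that none exists.

**Least squares coresets.** The main application in [5, 8] is to preserve the Gram matrix of a data set, and with it every least squares objective.

**Corollary 1.** *Given $z_1,\dots,z_N\in\mathbb R^p$, one can find $u\ge0$ with at most $p(p+1)/2+1$ nonzero entries and $\sum_iu_iz_iz_i^\top=\sum_iz_iz_i^\top$ in $O(Np^{\omega-1}+p^{2\omega})$ expected operations.*

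*Proof.* Here $d=p(p+1)/2+1$. Proposition 2 needs only the group sums, and these are weighted Gram matrices. A group of $h$ points costs $O((h+p)p^{\omega-1})$. A round with $N'$ points thus costs $O(N'p^{\omega-1}+\rho dp^\omega+d^\omega)$, and $\rho dp^\omega=O(d^\omega)$. Sum over the rounds as in the proof of Theorem 2(2). ∎

**Basic solutions of linear programs.**

**Corollary 2.** *Let $E\in\mathbb R^{d\times N}$ have $s$ nonzero entries, and let $x$ be feasible for $\min\{c^\top x:Ex=b,\ x\ge0\}$. In $O(s+N+d^\omega)$ expected operations one can find a basic feasible solution of no greater cost, or a ray proving that the program is unbounded.*

*Proof.* Compute a basic reduction of the nonzero columns $x_i(E_i^\top,c_i)^\top$. This gives a feasible point of the same cost. Restricted to its support, $E$ has a kernel of dimension at most one.

If this kernel is trivial, the point is basic. Otherwise the kernel is spanned by a vector $v$ with $c^\top v<0$. If $v\ge0$, it is the required ray. If not, one ratio test along $v$ gives a basic solution. ∎

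**Breaking the $n^\omega$ barrier.** Algorithm 1 needs only $k$ kernel vectors to remove $k$ atoms. Theorem 3 follows by producing such blocks without ever forming a full kernel basis. For polynomials we maintain a Cauchy-like tableau, as in the structured Gaussian elimination of Gohberg, Kailath and Olshevsky [17]. For sparse functions we use the block Krylov method of Eberly et al. [18]. The details are in Appendix B.

## 5 Summary

In exact arithmetic, every recombination problem can be solved in $O(s+n^\omega)$ expected operations. Delayed ratio tests give the exponent $\omega$. A reserve of atoms that absorbs a small random error removes the logarithm. Any further improvement for general inputs would speed up the solution of dense linear systems. It remains open whether the logarithm can be removed deterministically.

## A Properties of Algorithm 2

### Proof of Lemma 1

We use the following result of [12]. There are an absolute constant $c_0$ and a random $O(d)\times M$ matrix $S$, with polylogarithmically many nonzero entries per column, such that for each fixed $A\in\mathbb R^{d\times M}$, with probability at least $9/10$,
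$$c_0^{-1}\|A^\top y\|\le\|SA^\top y\|\le c_0\|A^\top y\|\qquad\text{for all }y.$$

Forming $SA^\top$ costs $\tilde O(Md)=O(d^\omega)$. Choose a maximal independent set of its columns, and let $A'$ consist of the corresponding rows of $A$. On the event above, these rows are a basis of the row space of $A$.

Compute the Cholesky factorization $A'S^\top SA'^\top=LL^\top$. Put $B=c_0^{-1}L^{-1}A'$, stored as a product of two matrices. Since $\|SA'^\top L^{-\top}y\|=\|y\|$ for all $y$, (1) holds with $\kappa=c_0^4$. The stated costs follow from this representation. ∎

### Proof of Lemma 2

We use adaptive sampling in the spirit of [19], and count the samples with a determinant potential as in [20]. A typical sample multiplies the potential by a power of $\rho$, while the potential never exceeds $\rho^{3d}$. This is why $O(d)$ samples suffice.

**The procedure.** Put $m=\rho^2$. For the current set $K$, initially empty, define
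$$G=B_KB_K^\top,\qquad F=(I-G)^m,\qquad \sigma_i=\|Fb_i\|^2,\qquad Z=\sum_i\sigma_i .$$
Note that $0\preceq G\preceq I$.

Multiply $FB$ from the left by a fresh, normalized random sign matrix with $O(\log d)$ rows. By the Johnson–Lindenstrauss lemma [21], with probability at least $1-1/d$ the squared column norms $\tilde\sigma_i$ of the product satisfy $\sigma_i/2\le\tilde\sigma_i\le2\sigma_i$ for all $i$. Computed by matrix–vector products, these estimates cost $O(mMd\log d)$. Let $\tilde Z=\sum_i\tilde\sigma_i$.

*Stage 1.* While $\tilde Z>d/\log^2d$, draw a batch of $q=\lfloor d/(64\log^2d)\rfloor$ independent indices with probabilities $\tilde\sigma_i/\tilde Z$. Add them to $K$ and recompute the estimates. Fail if a batch would take the total number of draws above $24d$.

*Stage 2.* Add each index $i$ independently with probability
$$\pi_i=\min\{1,\ \tilde\sigma_i\log^2d+1/\rho\}.$$

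There are $O(\log^2d)$ batches, so the cost is $O(\rho^3d^2\log^3d)=O(d^\omega)$. All estimates are accurate with probability $1-o(1)$.

**Stage 1 rarely fails.** Consider a batch whose estimates are accurate. Then $Z>d/(2\log^2d)\ge32q$, and each draw selects $i$ with probability at most $4\sigma_i/Z$.

Let $R=(I+mG)^{-1}$ at the start of the batch. Since $(1-g)^{2m}\le(1+mg)^{-1}$ on $[0,1]$, we have $F^2\preceq R$. Just before a given draw of the batch, the corresponding matrix is $R-E$, where $0\preceq E\preceq I$ and $\operatorname{rank}E\le q$. The numbers $e_i=b_i^\top Eb_i$ therefore satisfy $\sum_ie_i\le\operatorname{tr}E\le q$.

Conditionally on the past, the drawn index has $\sigma_i<Z/(16M)$ with probability at most $1/4$. It has $e_i>\sigma_i/2$ with probability at most $8q/Z\le1/4$. Call the draw *good* if neither happens. For a good draw,
$$m\,b_i^\top(R-E)b_i\ \ge\ \frac{m\sigma_i}2\ \ge\ \frac{mZ}{32M}\ \ge\ \frac{\rho}{64\log^2d}\ \ge\ \sqrt\rho .$$
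The left side is below $1$ for indices already in $K$, so $i$ is new. By the matrix determinant lemma, adding $i$ multiplies $\det(I+mG)$ by at least $\sqrt\rho$.

This determinant starts at $1$, never decreases, and is at most $(1+\rho^2)^d\le\rho^{3d}$. Hence there are at most $6d$ good draws. Failure requires at least $23d$ draws, and while the estimates are accurate each is good with conditional probability at least $1/2$. By Azuma's inequality, failure with accurate estimates has probability $e^{-\Omega(d)}$.

**Stage 2 completes the reserve.** Let $G,F,\sigma_i$ refer to the end of Stage 1. Let $K'$ be the set drawn in Stage 2, and put $H=B_{K'}B_{K'}^\top$. Since $\sum_i\pi_i\le2d$, Chebyshev's inequality gives $|K'|\le3d$ with probability $1-o(1)$.

Put $v_i=Fb_i$ and $X_i=(\mathbf 1_{\{i\in K'\}}/\pi_i-1)v_iv_i^\top$. These matrices are independent and centered, and $X_i=0$ when $\pi_i=1$. With $\beta=2/\log^2d$,
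$$\|X_i\|\le\beta,\qquad \sum_i\mathbb EX_i^2\preceq\beta\,FBB^\top F\preceq\beta I .$$
The matrix Bernstein inequality [22] gives
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2\beta+2\beta t/3}\Big),$$
which is $o(1)$ for $t=1/(8\kappa)$. Since $1/\pi_i\le\rho$, with probability $1-o(1)$ we have
$$\rho\,FHF\ \succeq\ \kappa^{-1}F^2-(8\kappa)^{-1}I. \tag{2}$$

The Gram matrix of the final set dominates both $G$ and $H$. It therefore suffices to show $x^\top Hx\ge\rho^{-4}$ for every unit vector $x$ with $x^\top Gx<\rho^{-4}$.

For such an $x$, the inequalities $(I-F)^2\preceq I-F\preceq mG$ give $\|x-Fx\|\le1/\rho$. In particular $\|Fx\|\ge1/2$. By (2) and $H\preceq I$,
$$\|H^{1/2}x\|\ \ge\ \|H^{1/2}Fx\|-\rho^{-1}\ \ge\ (8\kappa\rho)^{-1/2}-\rho^{-1}\ \ge\ \rho^{-2}$$
for $d\ge d_0$. ∎

### Proof of Lemma 3

We adapt the walk of Lovett and Meka [23]. Its exact projections are too expensive here, so we replace them by a polynomial filter. The filter needs no lower bound on the singular values of the active columns.

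**The procedure.** Put
$$\delta=\rho^{-4},\qquad \eta=\rho^{-5},\qquad \ell=\rho^8,\qquad T=40\rho^{12}.$$
Start from $u=\mathbf 1\in\mathbb R^J$. At any time, the *active* set is $S=\{i\in J:\delta\le u_i\le\rho\}$.

While $|S|>2d$, and for at most $T$ steps, draw a uniform sign vector $\xi\in\{\pm1\}^S$ and put
$$\Delta=\eta\,\Phi\xi,\qquad \Phi=(I-B_S^\top B_S)^\ell .$$
If $\|\Delta\|_\infty>\delta$, replace $\Delta$ by $0$. Then add $\Delta$ to $u_S$.

After the walk, round the entries with $u_i<\delta$ independently. Such an entry becomes $\rho\delta$ with probability $u_i/(\rho\delta)$, and $0$ otherwise.

The cost is $O(T\ell Md)=O(\rho^{21}d^2)=O(d^\omega)$. All entries stay in $[0,2\rho]$. Each increment is conditionally symmetric, so the walk is a martingale.

**Size of the support.** We have $0\preceq\Phi\preceq I$, and $\Phi$ is the identity on $\ker B_S$. Thus $\operatorname{tr}\Phi^2\ge|S|-d\ge d$ in every step.

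By Hoeffding's inequality, an increment is cancelled with conditional probability at most $2Me^{-\rho^2/2}$. Since $\|\Phi\xi\|^2\le M$, every step satisfies
$$\mathbb E\big[\|\Delta\|^2\mid\text{past}\big]\ \ge\ \eta^2\big(d-2M^2e^{-\rho^2/2}\big)\ \ge\ \eta^2d/2 .$$
At the end of the walk, $\mathbb E\|u\|^2\le2\rho\,\mathbb E\sum_iu_i\le2\rho^2d$. Martingale increments are orthogonal, so the expected number of steps is at most $4\rho^2/\eta^2=T/10$. By Markov's inequality, the walk ends with $|S|\le2d$ with probability at least $9/10$.

The expected number of entries above $\rho$ is at most $M/\rho=d$. The same bound holds for the expected number of entries rounded up. With probability at least $9/10$ these two counts sum to at most $20d$. The support therefore has size at most $22d$ with probability at least $4/5$.

**Size of the error.** Fix $y$ with $\|y\|\le\rho^2$. In each step,
$$\|\Phi B_S^\top y\|^2\le\|y\|^2\max_{0\le g\le1}g(1-g)^{2\ell}\le\frac{\rho^4}{2\ell}.$$
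The moment generating function of a symmetric variable $X$ is $\mathbb E\cosh(tX)$, so cancelling an increment cannot increase it. Hence
$$\mathbb E\big[e^{t\langle y,B_S\Delta\rangle}\mid\text{past}\big]\le\exp\Big(\frac{t^2}2\cdot\frac{\eta^2\rho^4}{2\ell}\Big).$$
Over $T$ steps these variance proxies sum to at most $20\rho^{-2}$.

The final rounding is unbiased. By Hoeffding's lemma it adds a variance proxy of at most $(\rho\delta)^2\|B^\top y\|^2\le\rho^{-2}$. Thus $\langle y,B_J(u-\mathbf 1)\rangle$ is subgaussian with variance proxy $21\rho^{-2}$, which gives the stated tail bound. ∎

## B Structured functions

In this appendix we apply Algorithm 1 directly to the vector of weights. The kernel vectors are those of the unweighted matrix with columns $(1,f_1(x_i),\dots,f_n(x_i))^\top$.

### Proof of Theorem 3(1)

Let $\alpha=\binom{m+p-1}{p-1}$. Then $\alpha=O(n^{1-1/p})$ and $m\alpha=O(n)$. We show that at most $2d$ atoms can be reduced to at most $d$ in $O(n^2\alpha^{\omega-2})$ operations. Doing this $O(N/n)$ times proves the claim.

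Let $z$ be the first coordinate plus a random linear combination of the others. Redraw it if it fails to separate the atoms. The polynomials of degree at most $m$ have the basis $z^tg$, where $g$ runs through the $\alpha$ monomials of degree at most $m$ in the other coordinates, and $t+\deg g\le m$.

We regard functions on the atoms as row vectors. Let $U_t$ be the span of the basis elements whose power of $z$ is at most $t$, and put $D=\operatorname{diag}(z(x_i))$. For each $g$, multiplication by $z$ can take only the highest power out of $U_t$. Hence
$$\dim\big((U_t+U_tD)/U_t\big)\le\alpha, \tag{3}$$
and this remains true when atoms are deleted.

**Compressed tableaux.** A *tableau* of $U=U_t$ consists of a partition $(I,J)$ of the atoms and a matrix $C$, such that $f\mapsto f_I$ is a bijection $U\to\mathbb R^I$ and $f_J=f_IC$ on $U$. Put $\Delta=D_IC-CD_J$. For $f\in U$,
$$(fD)_J-(fD)_IC=-f_I\Delta. \tag{4}$$
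The left side represents $fD$ modulo $U$, so (3) gives $\operatorname{rank}\Delta\le\alpha$.

We store only a rank factorization of $\Delta$. Since $C_{ij}=\Delta_{ij}/(z(x_i)-z(x_j))$, any $\alpha$ rows or columns of $C$ can be formed in $O(d\alpha^{\omega-1})$ operations.

Both updates below have the form $C'=\hat C+XY$. Here $\hat C$ agrees with $C$ on their common rows and columns and is zero elsewhere, and the product $XY$ has inner dimension at most $\alpha$. This gives an explicit factorization of the new $\Delta$ with inner dimension at most $3\alpha$. We compress it to a rank factorization. Each update thus costs $O(d\alpha^{\omega-1})$.

**Adding functions.** Since $\dim U_0\le\alpha$, a tableau of $U_0$ can be computed directly.

The space $U_{t+1}$ arises from $U_t$ by adding at most $\alpha$ rows $fD$ with $f\in U_t$. Compute their residuals modulo $U_t$ from (4). Row reduction gives a basis $Y$ of the span of the residuals that equals the identity on a column set $Q\subseteq J$. With $I'=I\cup Q$ and $J'=J\setminus Q$, the new tableau is
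$$C'=\begin{pmatrix}C_{I,J'}\\0\end{pmatrix}+\begin{pmatrix}-C_{I,Q}\\ \mathrm{Id}\end{pmatrix}Y_{\cdot,J'} .$$
After $m$ updates we have a tableau of $U_m$.

**Removing atoms.** Choose $Q\subseteq J$ of size $\min\{\alpha,|J|\}$. The vectors $e_j-\sum_{i\in I}C_{ij}e_i$, for $j\in Q$, are independent and annihilated by $U_m$. Apply Algorithm 1 to them. It sets the weights on some $P\subseteq I\cup Q$ to zero, with $|P|=|Q|$. It also returns $W$, whose columns we index by $P$.

Delete the atoms in $P$, and put $I'=(I\cup Q)\setminus P$ and $J'=J\setminus Q$. For $f\in U_m$, the equation $fW=0$ reads $f_P=-f_{I'}W_{I',P}$. Hence $f_{I'}$ determines $f$, and $|I'|=|I|$. The new tableau is
$$C'=\hat C-W_{I',\,P\cap I}\,C_{P\cap I,\,J'} .$$
After $O(d/\alpha)$ updates $J$ is empty and at most $d$ atoms remain.

The total cost is $O((m+d/\alpha)\,d\alpha^{\omega-1})=O(n^2\alpha^{\omega-2})$. ∎

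### Proof of Theorem 3(2)

Put $k=\lceil d^{1/(\omega-1)}\rceil\le d$. Take $d+k'$ atoms with $1\le k'\le k$, and let $E$ be their sparse matrix of function values. We show how to find $k'$ independent vectors in $\ker E$ in $\tilde O(d^2)$ expected operations. Algorithm 1 then removes $k'$ atoms in $O(dk^{\omega-1})=O(d^2)$ operations. Doing this $O(N/k)$ times proves the claim.

We use three known results. Each holds with a success probability that can be taken close to one.

- **(a)** The rank $r$ of $E$ can be found in $\tilde O(d^2)$ operations. For a random unit upper triangular Toeplitz matrix $T$, the first $r$ rows of $TE$ are independent [24].
- **(b)** Let $\Gamma$ have order $kb$ and nonzero leading principal minors, and let $U$ consist of $b$ stacked copies of the $k\times k$ identity. Let $D$ be a random diagonal matrix that is constant on each block of size $k$, and put $\hat\Gamma=D\Gamma D$. Then $\mathcal K=[U,\hat\Gamma U,\dots,\hat\Gamma^{b-1}U]$ is invertible [18].
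- **(c)** An invertible block Hankel system of order $kb$, with blocks of size $k$ and $k$ right-hand sides, can be solved in $\tilde O(k^\omega b)$ operations [18, 25].

Let $E'$ consist of the $r$ rows given by (a), kept in factored form. Then $\ker E'=\ker E$. Pad $E'E'^\top$ with an identity block to obtain a positive definite matrix $\Gamma$ of order $kb\le2d$. A product of $\hat\Gamma$ with a vector costs $\tilde O(d)$.

By (b), $\hat\Gamma^{-1}=\mathcal KH^{-1}\mathcal K^\top$, where $H=\mathcal K^\top\hat\Gamma\mathcal K$ is block Hankel. Its blocks $U^\top\hat\Gamma^jU$, for $1\le j<2b$, cost $\tilde O(bkd)=\tilde O(d^2)$ in total.

Multiplying $k$ vectors by $\mathcal K^\top$ has the same cost, and so does multiplying them by $\mathcal K$ with Horner's rule. By (c), applying $H^{-1}$ costs $\tilde O(dk^{\omega-1})=\tilde O(d^2)$. We can therefore apply $\Gamma^{-1}=D\hat\Gamma^{-1}D$ to $k$ vectors in $\tilde O(d^2)$ operations.

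Finally draw $X\in\mathbb R^{(d+k')\times k'}$ with independent uniform entries, and project its columns onto the kernel:
$$V=X-E'^\top(E'E'^\top)^{-1}E'X .$$
Since $\dim\ker E\ge k'$, the columns of $V$ are almost surely independent. We check that $EV=0$ and $\operatorname{rank}V=k'$ within the same cost, and restart if a check fails. ∎
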